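\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
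\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Beyond H\"older screening for Lasso:\\ the smallest safe region given\\ the available matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce a safe region for Lasso, the ``H\"older core'', built from matrix-vector products that have already been computed. It is contained in the H\"older dome of Tran \emph{et al.} (strictly, under mild conditions), hence also in the GAP regions and the RYU ball. From the same products as the dome test, it screens an $m\times n$ dictionary exactly in $O(m+n\log n)$ operations. We prove that it is optimal: every safe rule that uses these products and ignores repeated atoms returns a superset of it. We also determine its radius to leading order. At distance $\varepsilon$ from a nondegenerate solution, the H\"older dome with dual scaling has a radius at least of order $\sqrt{\varepsilon}$, except near one direction. The radius of the core is $O(\varepsilon)$ as soon as the products satisfy a rank condition.
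\end{abstract}

\section{Introduction}

Many tasks in signal processing and machine learning require approximating a vector $\y\in\R^m$ with few columns (\emph{atoms}) of a \emph{dictionary} $\A=[\ba_1,\dots,\ba_n]\in\R^{m\times n}$. Lasso does so by solving
\begin{equation}\label{eq:primal}
\x^\star\in\arg\min_{\x\in\R^n}P(\x)\triangleq\tfrac12\|\y-\A\x\|_2^2+\lambda\|\x\|_1
\end{equation}
with $\lambda>0$. For large $n$, first-order solvers spend most of their time on products by $\A$ and $\A^\top$.

\emph{Safe screening}, due to El Ghaoui \emph{et al.}~\cite{elghaoui}, lowers this cost by removing atoms that are certified to be absent from the solution. The certificate usually comes from a \emph{safe region}, a set known to contain the dual solution. A good region is small and can be tested without new products, see~\cite{xiang}.

The GAP sphere and dome of Fercoq \emph{et al.}~\cite{fercoq} shrink to a point as the solver converges. Tran \emph{et al.}~\cite{holder} proved that both contain a smaller safe region, the \emph{H\"older dome}. The same set had been obtained by Yamada and Yamada~\cite{yamada} under the name ``dynamic Sasvi'', as an extension of~\cite{liu}. The more recent RYU ball~\cite{ryu} subsumes the earlier safe balls, but for Lasso it still contains the H\"older dome, which is to our knowledge the smallest region known at this cost. Other works add cutting half-spaces at the price of further products~\cite{xiang}, or build one better dual point by line search~\cite{blitz} or by extrapolating past residuals~\cite{celer,massias}.

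In this paper, we identify the best region that a given set of products can yield. It is the intersection of a continuum of H\"older domes. Its safeness is immediate from~\cite{holder,yamada}. Our contribution is to show that it is strictly smaller than the dome, that it can be tested exactly in near-linear time, and that it cannot be improved. We also show when its radius is at most of the order of the square of the dome's radius. Our lower bounds use the resisting-oracle principle of~\cite{nemirovsky}, through a matrix interpolation argument in the spirit of~\cite{bousselmi}.

Section~\ref{sec:not} fixes the notations and Section~\ref{sec:back} recalls the facts we need. Section~\ref{sec:core} defines the new region and states our results, which Section~\ref{sec:ex} illustrates. All proofs are in the appendix.

\section{Notations}\label{sec:not}

Matrices, vectors and sets are written $\A$, $\x$ and $\cS$, and $\x(i)$ is the $i$th entry of $\x$. A subscript $\cS$ selects the columns or entries indexed by $\cS$. The radius of a set is
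$\Rad(\cR)\triangleq\frac12\sup_{\bv,\bv'\in\cR}\|\bv-\bv'\|_2$.
The residual of the current primal point $\x$ is $\br\triangleq\y-\A\x$.

\section{Background}\label{sec:back}

\subsection{Dual problem and optimality conditions}

The dual of \eqref{eq:primal} maximizes $D(\bu)\triangleq\frac12\|\y\|_2^2-\frac12\|\y-\bu\|_2^2$ over
$\cU\triangleq\{\bu:\|\A^\top\bu\|_\infty\le\lambda\}$.
It has a unique solution $\bu^\star$, and strong duality holds~\cite{xiang}. We assume $\y\notin\cU$, since otherwise $\x^\star=\zero$. Let
\begin{align*}
\eta(\x,\bv)&\triangleq\lambda\|\x\|_1-\ip{\A\x}{\bv},\\
\psi(\bv,\bu)&\triangleq\ip{\y-\bv}{\bu-\bv}.
\end{align*}
Expanding the squares gives, for all $\x$ and $\bv$,
\begin{equation}\label{eq:gap}
\gap(\x,\bv)\triangleq P(\x)-D(\bv)=\tfrac12\|\br-\bv\|_2^2+\eta(\x,\bv).
\end{equation}
As $\eta(\x,\cdot)\ge0$ on $\cU$, a couple $(\x,\bv)$ is primal-dual optimal if and only if
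\begin{equation}\label{eq:kkt}
\bv\in\cU,\qquad \bv=\y-\A\x,\qquad \eta(\x,\bv)=0 .
\end{equation}
In particular, $\ip{\ba_i}{\bu^\star}=\lambda\sign\x^\star(i)$ whenever $\x^\star(i)\neq0$.

\subsection{Safe screening}

A compact set $\cR$ containing $\bu^\star$ therefore gives the test
\begin{equation}\label{eq:test}
\max_{\bv\in\cR}|\ip{\ba_i}{\bv}|<\lambda\ \Longrightarrow\ \x^\star(i)=0 .
\end{equation}
Shrinking $\cR$ can only increase the number of discarded atoms.

\subsection{H\"older dome}

For $\x\in\R^n$ and $\bu\in\cU$, the H\"older dome is
\[
\cD(\x,\bu)\triangleq\{\bv:\psi(\bv,\bu)\le0,\ \eta(\x,\bv)\ge0\}.
\]
The first inequality describes the ball with diameter $[\y,\bu]$ and the second a half-space. By \cite[Theorems 1 and 2]{holder}, $\cD(\x,\bu)$ contains $\bu^\star$ and is contained in the GAP dome, hence in the GAP sphere. Moreover,
$\ip{\bv-\br}{\bv-\bu}=\psi(\bv,\bu)+\eta(\x,\bu)-\eta(\x,\bv)$,
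so every $\bv\in\cD(\x,\bu)$ satisfies
\begin{equation}\label{eq:ryu}
\|\bv-\tfrac12(\bu+\br)\|_2^2\le\eta(\x,\bu)+\tfrac14\|\bu-\br\|_2^2 .
\end{equation}
This is the RYU ball of \cite[Theorem 4.1]{ryu}.

The usual choice of $\bu$, called \emph{dual scaling}, is a feasible multiple of $\br$. The dome test then requires the norms of the atoms and the products
\begin{equation}\label{eq:products}
\A\x,\qquad\A^\top\y,\qquad\A^\top\A\x .
\end{equation}

\section{Safe region with all the available domes}\label{sec:core}

We call \emph{data} the pair $(\y,\lambda)$ together with a finite list of vectors and their products by $\A$ or $\A^\top$. By linearity, the data determine $\A$ on a subspace $\cX\subseteq\R^n$ and $\A^\top$ on a subspace $\cV\subseteq\R^m$. We assume throughout that
\[
\y\in\cV,\qquad\A\cX\subseteq\cV,\qquad d\triangleq\dim\cV<m .
\]
The products \eqref{eq:products} give the \emph{memoryless} case $\cX=\spn(\x)$, $\cV=\spn(\y,\A\x)$. Storing the products of past iterations enlarges both subspaces.

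Let $\Pj$ be the orthogonal projector onto $\cV$. The data determine $\B=[\bb_1,\dots,\bb_n]\triangleq\Pj\A$, and thus the whole section
\[
\cU_\cV\triangleq\cU\cap\cV=\{\bu\in\cV:\|\B^\top\bu\|_\infty\le\lambda\},
\]
of which a dome uses a single point. We define the \emph{H\"older core} as
\begin{equation}\label{eq:core}
\cK\triangleq\bigcap_{\x\in\cX}\ \bigcap_{\bu\in\cU_\cV}\cD(\x,\bu).
\end{equation}
It is convex and compact. The next lemma describes it by certificates. Its first half is the duality argument of \cite[Lemma 1]{holder} applied to $\B$.

\begin{lemma}\label{lem:char}
We have $\bv\in\cK$ if and only if there exist $\bz,\bg\in\R^n$ such that
\begin{align}
&\B\bz=\Pj(\y-\bv),&&\lambda\|\bz\|_1\le\ip{\y-\bv}{\bv},\label{eq:z}\\
&\|\bg\|_\infty\le\lambda,&&\ip{\bg}{\x}=\ip{\A\x}{\bv}\quad\forall\x\in\cX.\label{eq:g}
\end{align}
\end{lemma}

We first compare the core with the dome.

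\begin{theorem}\label{th:incl}
For all $\x\in\cX$ and $\bu\in\cU_\cV$,
\[
\bu^\star\in\cK\subseteq\cD(\x,\bu).
\]
The inclusion is strict if $\bu\ne\bu^\star$ and $\bu$ is not a vertex of $\cU_\cV$.
\end{theorem}

A vertex saturates at least $d$ constraints. With dual scaling and $d\ge2$, the inclusion is therefore strict whenever $\bu\ne\bu^\star$ and a single atom attains $\|\A^\top\br\|_\infty$. Theorem~\ref{th:incl} also covers the extrapolated dual points of \cite{celer,massias}, as soon as $\cV$ contains the residuals they combine.

Although \eqref{eq:core} involves infinitely many domes, its test is cheap.

\begin{theorem}\label{th:cost}
In the memoryless case, given \eqref{eq:products} and the norms of the atoms, the $n$ values $\max_{\bv\in\cK}|\ip{\ba_i}{\bv}|$ can be computed exactly with $O(m+n\log n)$ arithmetic operations, comparisons and square roots.
\end{theorem}

For comparison, the dome test costs $O(m+n)$, and the products that both tests need cost $O(mn)$ for a dense dictionary.

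We next show that nothing more can be extracted from the data. A \emph{rule} maps data to a closed subset of $\R^m$. It is \emph{safe} if its output contains the dual solution of every dictionary having these data. It \emph{ignores repetitions} if its output does not change when copies of atoms are appended to $\A$ and the primal vectors are padded with zeros. This operation leaves the dual problem unchanged. The core is a safe rule that ignores repetitions, and so are the GAP, RYU and H\"older regions.

\begin{theorem}\label{th:opt}
Let $\cR$ be the output of a safe rule. Then $\cK\subseteq\cR$ in each of the following cases.
\begin{enumerate}
\item[(a)] The rule ignores repetitions.
\item[(b)] $\cX=\spn(\x)$, where $\x$ has more than $d$ zero entries and more than $d$ nonzero entries, $\cU_\cV$ is bounded, and for some $\bu\in\cU_\cV$ the number $\gamma=\gap(\x,\bu)$ satisfies
\begin{equation}\label{eq:small}
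\gamma+2\Rad(\cU_\cV)\sqrt{2\gamma}<2\lambda\min_{\x(i)\ne0}|\x(i)| .
\end{equation}
\end{enumerate}
Moreover, suppose that $\x(i)=0$ for all $\x\in\cX$ and that $\max_{\bv\in\cK}|\ip{\ba_i}{\bv}|>\lambda$. Then there is a dictionary with the same data up to repetitions, and with the same $i$th atom, for which every Lasso solution has a nonzero $i$th entry.
\end{theorem}

Case (b) asks nothing of the rule beyond safeness. In the memoryless case it holds at all late iterations of a convergent solver that identifies the support, provided $\A$ has full row rank and $\x^\star$ has at least three zero and three nonzero entries. The last statement also applies to tests that use no region, such as those of~\cite{regionfree}.

We finally quantify the gain. Let $\cS$ be the support of $\x^\star$ and $\bs=\sign\x^\star_\cS$. For $i\in\cS$, let $\delta_i(\bu)\triangleq\lambda-\bs(i)\ip{\ba_i}{\bu}$, so that $\eta(\x^\star,\bu)=\sum_{i\in\cS}|\x^\star(i)|\delta_i(\bu)$. For a subspace $\cW\subseteq\R^m$, set
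\[
\Delta(\cW)\triangleq\min\{\eta(\x^\star,\bu):\bu\in\cW,\ \delta_i(\bu)\ge0\ \forall i\in\cS\}.
\]
This linear program is feasible and bounded below by $0$, so the minimum is attained. We call \eqref{eq:primal} \emph{nondegenerate} if $\Gm\triangleq\A_\cS^\top\A_\cS$ is invertible and $|\ip{\ba_i}{\bu^\star}|<\lambda$ for all $i\notin\cS$. In that case we write $\cL\triangleq\spn(\Gm^{-1}\bs)$.

\begin{theorem}\label{th:rad}
Let $\cR$ contain the dual solution of every dictionary $\A'$ that has the same data as $\A$ and satisfies $\|\A'\bh\|_2\le\|\A\bh\|_2$ for all $\bh$. Then
\begin{equation}\label{eq:lower}
\Rad(\cR)^2\ge\Delta(\cV).
\end{equation}
If \eqref{eq:primal} is nondegenerate, there are $c,C>0$, depending only on $(\A,\y,\lambda)$, with the following property. Let $\sigma$ be the smallest nonzero singular value of $\B_\cS$. Let $\x\in\cX$ vanish outside $\cS$ and satisfy $\varepsilon\triangleq\|\x-\x^\star\|_2\le c\sigma$. Then
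\begin{equation}\label{eq:upper}
\Delta(\cV)\le\Rad(\cK)^2\le\Delta(\cV)+C\varepsilon^2/\sigma^2,
\end{equation}
whereas every feasible multiple $\bu$ of $\br$ satisfies
\begin{equation}\label{eq:dome}
\begin{split}
\Rad(\cD(\x,\bu))^2&\ge\Delta(\spn(\br))\\
&\ge c\,\dist(\x_\cS-\x^\star_\cS,\cL).
\end{split}
\end{equation}
\end{theorem}

Bound \eqref{eq:lower} involves no repeated atoms. It applies to rules that also know upper bounds on the norms of all the atoms or on the spectral norm of $\A$. By \eqref{eq:upper}, such rules can lower the squared radius of the core by at most $C\varepsilon^2/\sigma^2$.

By \eqref{eq:dome}, the radius of the dome is at least of order $\sqrt\varepsilon$ when the angle between the error and the line $\cL$ stays away from zero. If $\B_\cS$ is injective, some $\bu\in\cV$ solves $\B_\cS^\top\bu=\lambda\bs$. Then $\Delta(\cV)=0$ and
\begin{equation}\label{eq:linear}
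\Rad(\cK)\le\sqrt C\,\varepsilon/\sigma .
\end{equation}
Here are two situations where this holds with $\sigma$ bounded below.
\begin{itemize}
\item $\cV$ contains a fixed subspace on which the projections of the atoms of $\cS$ are linearly independent. Almost every subspace of dimension $|\cS|$ has this property. Unlike in~\cite{massias}, the iterates need not obey a linear recurrence.
\item No past product is stored, $|\cS|=2$ and $\x^\star_\cS\notin\cL$. Indeed, $\A_\cS^\top[\br,\A\x]$ then tends to the invertible matrix $[\lambda\bs,\Gm\x^\star_\cS]$.
\end{itemize}
When $|\cS|>d$, the quantity $\Delta(\cV)$ may remain of order $\varepsilon$. The gain in radius is then only a constant factor, and \eqref{eq:lower} shows that the data are the obstacle.

\section{Numerical Example}\label{sec:ex}

We give an instance that can be checked by hand; no running times are reported. Let $\A$ be the $3\times3$ identity, $\lambda=1$ and $\y=(3,2,1-\mu)$ with $0<\mu\le\frac12$. Then $\x^\star=(2,1,0)$ and $\bu^\star=(1,1,1-\mu)$. Take $\x=(2-\varepsilon,1,0)$ with $0<\varepsilon\le\mu/2$, so that $\br=(1+\varepsilon,1,1-\mu)$. Both regions are built from \eqref{eq:products} only.

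\paragraph{Radius of safe regions}
A feasible multiple $\bu=\tau\br$ has $\tau\le1/(1+\varepsilon)$. Hence, by \eqref{eq:chord} in the appendix,
\[
\Rad(\cD(\x,\bu))^2\ge3-\tau(3+2\varepsilon)\ge\varepsilon/(1+\varepsilon).
\]
With $\alpha=\frac{1-\varepsilon}{1-2\varepsilon}$ and $\theta=\frac{(1-\mu)\varepsilon}{1-2\varepsilon}\le\varepsilon$, the point
\[
\bar\bu=\alpha\y-(2\alpha-1)\A\x=(1,1,1-\mu+\theta)
\]
lies in $\cU_\cV$ and $\eta(\x,\bar\bu)=0$. By \eqref{eq:ryu}, $\cK$ lies in the ball with diameter $[\br,\bar\bu]$, so $\Rad(\cK)\le\varepsilon/\sqrt2$. For $\varepsilon=10^{-4}$, the ratio of the two radii is below $0.008$.

\paragraph{Screening}
The same ball gives $|\bv(3)|\le1-\mu+\frac{1+\sqrt2}{2}\varepsilon<1$ on $\cK$. The core thus discards $\ba_3$ for all $\varepsilon\le\mu/2$. On the other hand, $\bv=(1,1,1)$ satisfies $\eta(\x,\bv)=0$ and
\[
\psi(\bv,\tau\br)\le\frac{\mu^2-(1-\mu)\varepsilon}{1+\varepsilon}.
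\]
The dome therefore keeps $\ba_3$ as long as $\varepsilon\ge\mu^2/(1-\mu)$. For $\mu=10^{-3}$, it needs an iterate about $500$ times more accurate.

\section{Conclusion}

The H\"older core refines the H\"older dome without any new matrix-vector product, and its memoryless test runs in near-linear time. It is the smallest safe region that the products determine, in the sense of Theorem~\ref{th:opt}. Under a rank condition, its radius is linear in the primal error. A further gain in radius at leading order requires other information on the dictionary, such as more products or lower bounds on singular values.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:char}}

Linear programming duality gives
\begin{equation}\label{eq:lp}
\sup_{\bu\in\cU_\cV}\ip{\y-\bv}{\bu}=\min\{\lambda\|\bz\|_1:\B\bz=\Pj(\y-\bv)\},
\end{equation}
with $\min\emptyset=+\infty$. We have $\psi(\bv,\cdot)\le0$ on $\cU_\cV$ if and only if this value is at most $\ip{\y-\bv}{\bv}$, that is, if and only if some $\bz$ satisfies \eqref{eq:z}.

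Next, $\eta(\cdot,\bv)\ge0$ on $\cX$ means that the linear form $\x\mapsto\ip{\A\x}{\bv}$ is dominated by $\lambda\|\cdot\|_1$ on $\cX$. By the Hahn--Banach theorem, this holds if and only if the form has an extension $\ip{\bg}{\cdot}$ dominated by $\lambda\|\cdot\|_1$ on $\R^n$. This is \eqref{eq:g}.

\subsection{Proof of Theorem~\ref{th:incl}}

Every dome in \eqref{eq:core} contains $\bu^\star$, which gives the first claim.

Assume that $\bu\neq\bu^\star$ is not a vertex, and choose $\be\in\cV\setminus\{\zero\}$ with $\bu\pm\be\in\cU_\cV$. The dome contains $\bu$ and $\bu^\star$. Their midpoint lies in the half-space and in the interior of the ball, so the dome has nonempty interior. It thus contains a point $\bv_0$ with $\ip{\y-\bv_0}{\be}\ne0$.

Move $\bv_0$ along a direction of $\cV^\perp$ until reaching a point $\bv$ with $\psi(\bv,\bu)=0$. This changes neither $\eta(\x,\cdot)$ nor $\ip{\y-\cdot}{\be}$. Hence $\bv\in\cD(\x,\bu)$, while one of the two numbers $\psi(\bv,\bu\pm\be)=\pm\ip{\y-\bv}{\be}$ is positive. So $\bv\notin\cK$.

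\subsection{Proof of Theorem~\ref{th:cost}}

Here $\cK=\bigcap_{\bu\in\cU_\cV}\cE(\bu)$, where
\[
\cE(\bu)\triangleq\{\bv:\psi(\bv,\bu)\le0,\ |\ip{\A\x}{\bv}|\le\lambda\|\x\|_1\}.
\]
An orthonormal basis of $\cV$ and the coordinates of all the $\bb_i$ follow from \eqref{eq:products} in $O(m+n)$ operations. We show that, after $O(n\log n)$ further operations, $\ip{\ba}{\cdot}$ can be maximized over $\cK$ in $O(\log n)$ operations for each $\ba=\pm\ba_i$.

\emph{Step 1: elementary problems.}
Consider maximizing $\ip{\ba}{\cdot}$ over $\cE(\bu)$, or over a nonempty section
\[
\cE(\bu,\be)\triangleq\{\bv\in\cE(\bu):\ip{\y-\bv}{\be}=0\},\qquad\be\in\cV .
\]
Projection onto $\cV+\spn(\ba)$ maps these sets into themselves and preserves the objective. This space has dimension at most $3$, and the component of $\ba$ orthogonal to $\cV$ has the known length $(\|\ba\|_2^2-\|\Pj\ba\|_2^2)^{1/2}$.

In both problems the feasible set is a ball, possibly within a hyperplane, cut by a slab. We first maximize over the ball. If the maximizer leaves the slab, convexity shows that some solution lies on the violated bounding hyperplane, which cuts the ball along another ball. A solution is thus found in $O(1)$ operations.

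\emph{Step 2: reduction to a chain of vertices.}
The map $\psi(\bv,\cdot)$ is affine and $\psi(\bv,\y)\ge0$. For $\bu\in\cU_\cV$, let $\bu'\ne\y$ be the first point of $\cU_\cV$ on the segment from $\y$ to $\bu$. Then $\cE(\bu')\subseteq\cE(\bu)$, so only such first points matter.

Suppose that $\B$ has rank one. Then $\cU_\cV=\{\bu\in\cV:|\ip{\bb}{\bu}|\le\lambda\}$, where $\bb$ is the longest $\bb_i$, signed so that $\ip{\bb}{\y}>\lambda$. The first points are those with $\ip{\bb}{\bu}=\lambda$. Let $\bu_0$ be one of them, and let $\be$ span $\cV\cap\bb^\perp$ (with $\be=\zero$ if $d=1$). Then $\cK=\cE(\bu_0,\be)$ and Step~1 concludes.

Otherwise $\cU_\cV$ is a bounded polygon. As an intersection of at most $2n$ half-planes, it can be computed in $O(n\log n)$ operations \cite[Section 4.2]{deberg}. The first points form the edges whose constraint $\y$ violates. Let $\bu_1,\dots,\bu_h$, with $2\le h\le2n$, be the endpoints of these edges. Then
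\[
\cK=\cE(\bu_1)\cap\dots\cap\cE(\bu_h).
\]
Seen from $\y$, these vertices lie in distinct directions within an angle smaller than $\pi$, and we sort them by angle.

For $j<k<l$, the ray from $\y$ through $\bu_k$ meets the open segment $(\bu_j,\bu_l)\subseteq\cU_\cV$ at or beyond $\bu_k$. So $\bu_k$ is a convex combination of $\y,\bu_j,\bu_l$ with weights $\beta,\beta'>0$ on the last two. Writing $\psi_k=\psi(\bv,\bu_k)$, we get for all $\bv$ and all $\kappa\le0$
\begin{equation}\label{eq:chain}
\psi_k-\kappa\ge\beta(\psi_j-\kappa)+\beta'(\psi_l-\kappa).
\end{equation}
Let $1<k<h$ and $\bv\in\cE(\bu_k)$. Applying \eqref{eq:chain} with $\kappa=\psi_k$ to the triples $(j,k-1,k)$ and $(k-1,k,l)$ gives
\begin{equation}\label{eq:side}
\begin{aligned}
\psi_{k-1}\le\psi_k&\ \Longrightarrow\ \bv\in\cE(\bu_j)\quad\forall j\le k,\\
\psi_{k-1}>\psi_k&\ \Longrightarrow\ \bv\in\cE(\bu_l)\quad\forall l\ge k.
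\end{aligned}
\end{equation}

\emph{Step 3: bisection.}
Let $\cE_{j,l}=\cE(\bu_j)\cap\dots\cap\cE(\bu_l)$, and let $M_{j,l}$ be the maximum of $\ip{\ba}{\cdot}$ on this set. We seek $M_{1,h}$. Given $j<k<l$, compute a maximizer $\bv_k$ over $\cE(\bu_k)$.

Suppose that $\bv_k$ falls in the first case of \eqref{eq:side}. We claim that $M_{j,l}=M_{k,l}$. Let $\bv$ attain $M_{k,l}$. The segment $[\bv,\bv_k]$ lies in $\cE(\bu_k)$, and the objective is at least $M_{k,l}$ on it. By \eqref{eq:side}, it is covered by the closed sets $\cE_{j,k}\ni\bv_k$ and $\cE_{k,l}\ni\bv$. Being connected, it meets their intersection $\cE_{j,l}$, which proves the claim.

In the second case, the symmetric argument gives $M_{j,l}=M_{j,k}$. With $k=\lfloor(j+l)/2\rfloor$, we reach $l=j+1$ after $O(\log n)$ steps of cost $O(1)$.

\emph{Step 4: two vertices.}
Compute maximizers $\bv_j$ and $\bv_l$ over $\cE(\bu_j)$ and $\cE(\bu_l)$. If one of them lies in $\cE_{j,l}$, we are done. Otherwise let $\bv$ attain $M_{j,l}$, with, say, $\psi_j\ge\psi_l$ at $\bv$. At $\bv_j$ we have $\psi_j\le0<\psi_l$. Hence some point of $[\bv,\bv_j]$ has $\psi_j=\psi_l\le0$ and objective at least $M_{j,l}$. So $M_{j,l}$ is the maximum over $\cE(\bu_j,\bu_l-\bu_j)\subseteq\cE_{j,l}$, which Step~1 computes.

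\subsection{Proof of Theorem~\ref{th:opt}}

The following construction turns certificates into a dictionary.

\begin{lemma}\label{lem:interp}
Let $\bv\notin\cV$, and let $\bz,\bg$ satisfy \eqref{eq:z}, \eqref{eq:g} and
\begin{equation}\label{eq:tight}
\ip{\bg}{\bz}=\lambda\|\bz\|_1=\ip{\y-\bv}{\bv}.
\end{equation}
Set $\bq=\bv-\Pj\bv$ and $\bt=\bg-\B^\top\bv$. Then
\[
\A'=\B+\bq\bt^\top/\|\bq\|_2^2
\]
has the same data as $\A$, and $(\bz,\bv)$ is primal-dual optimal for $\A'$.
\end{lemma}

\begin{proof}
We have $\Pj\A'=\B$. For $\x\in\cX$, we have $\B\x=\A\x$, so $\ip{\bt}{\x}=0$ by \eqref{eq:g} and $\A'\x=\A\x$. The data therefore agree. Since $\ip{\bq}{\bv}=\|\bq\|_2^2$, we get $\A'^\top\bv=\bg$. Also,
\[
\ip{\bt}{\bz}=\ip{\y-\bv}{\bv}-\ip{\Pj(\y-\bv)}{\bv}=-\|\bq\|_2^2,
\]
so $\A'\bz=\Pj(\y-\bv)-\bq=\y-\bv$. Thus \eqref{eq:kkt} holds for $\A'$.
\end{proof}

If $\cK=\{\bu^\star\}$, there is nothing to prove. Otherwise $\cK\setminus\cV$ is dense in $\cK$. To see this, note that
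\[
\phi(\bv)\triangleq\sup_{\bu\in\cU_\cV}\psi(\bv,\bu)
\]
is the sum of $\|\bv\|_2^2$ and a convex function of $\Pj\bv$. It is thus negative at the midpoint of two distinct points of $\cK$. Adding a small vector of $\cV^\perp$ to this midpoint keeps $\phi<0$ and does not affect the half-spaces. So the convex set $\cK$ has a point outside $\cV$, and density follows.

Since $\cR$ is closed, it suffices to show that any $\bv\in\cK\setminus\cV$ lies in $\cR$.

\emph{Case (a).}
Take $\bz,\bg$ from Lemma~\ref{lem:char}, and $\tau\ge0$ such that $\lambda\|\bz\|_1+2\lambda\tau=\ip{\y-\bv}{\bv}$. Set
\begin{align*}
\hat\A&=[\A,\A,\ba_1,\ba_1],\qquad\hat\cX=\cX\times\{\zero\},\\
\hat\bz&=(\zero,\bz,\tau,-\tau),\qquad\hat\bg=(\bg,\lambda\sign\bz,\lambda,-\lambda).
\end{align*}
These satisfy \eqref{eq:z}, \eqref{eq:g} and \eqref{eq:tight} for $\hat\A$. By Lemma~\ref{lem:interp}, $\bv$ is the dual solution for a dictionary $\A'$ with the data of $\hat\A$. The rule outputs $\cR$ on these data, so $\bv\in\cR$.

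\emph{Case (b).}
From $\psi(\bv,\bu)\le0$ we get $\|\y-\bv\|_2\le\|\y-\bu\|_2$, hence $\gap(\x,\bv)\le\gamma$. By \eqref{eq:gap},
\[
0\le\eta(\x,\bv)\le\gamma,\quad\|\br-\bv\|_2\le\sqrt{2\gamma},\quad\eta(\x,\bu)\le\gamma .
\]
Let $\bar\bu$ and $\bz_0$ solve the two sides of \eqref{eq:lp}. We take for $\bz_0$ a basic solution, so it has at most $d$ nonzero entries. Since $\A\x=(\y-\bv)-(\br-\bv)$ and $\ip{\y-\bv}{\bu-\bar\bu}\le0$,
\begin{align*}
\eta(\x,\bar\bu)&=\eta(\x,\bu)+\ip{\A\x}{\bu-\bar\bu}\\
&\le\gamma+2\Rad(\cU_\cV)\sqrt{2\gamma}.
\end{align*}
If $\x(i)\bz_0(i)<0$, complementary slackness gives $\ip{\ba_i}{\bar\bu}=-\lambda\sign\x(i)$. Then $\eta(\x,\bar\bu)\ge2\lambda|\x(i)|$, which contradicts \eqref{eq:small}. Hence $\x(i)\bz_0(i)\ge0$ for all $i$.

As $\x$ has more than $d$ zeros, some $\bh\ne\zero$ supported on them satisfies $\B\bh=\zero$. By continuity, there is $\tau\ge0$ such that $\bz=\bz_0+\tau\bh$ satisfies \eqref{eq:z} with equality. As $\x$ has more than $d$ nonzero entries, there is $k$ with $\x(k)\ne0$ and $\bz(k)=0$. Define
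\[
\bg(i)=\begin{cases}
\lambda\sign\x(k)-\eta(\x,\bv)/\x(k)&\text{if }i=k,\\
\lambda\sign\x(i)&\text{if }i\ne k,\ \x(i)\ne0,\\
\lambda\sign\bz(i)&\text{if }\x(i)=0.
\end{cases}
\]
Then $\|\bg\|_\infty\le\lambda$ because $0\le\eta(\x,\bv)<2\lambda|\x(k)|$. Moreover $\ip{\bg}{\x}=\ip{\A\x}{\bv}$ and $\ip{\bg}{\bz}=\lambda\|\bz\|_1$. Lemma~\ref{lem:interp} gives $\bv\in\cR$.

\emph{Last statement.}
By density, some $\bv\in\cK\setminus\cV$ has $|\ip{\ba_i}{\bv}|>\lambda$. Build $\A'$ and $\hat\bz$ as in case (a), and let $\A''$ be $\A'$ with its $i$th column replaced by $\ba_i$. The data are unchanged, because $\Pj\ba_i=\bb_i$ and the vectors of $\hat\cX$ vanish at $i$.

The Lasso objectives of $\A'$ and $\A''$ agree on vectors vanishing at $i$, and $\hat\bz$ is such a vector. If some solution for $\A''$ vanished at $i$, then $\hat\bz$ would also be a solution for $\A''$. Its residual $\bv$ would be dual feasible for $\A''$, contradicting $|\ip{\ba_i}{\bv}|>\lambda$.

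\subsection{Proof of Theorem~\ref{th:rad}}

\emph{Proof of \eqref{eq:lower}.}
We may assume $\Delta(\cV)>0$. The dual of the linear program defining $\Delta(\cV)$ provides $\bz$, supported in $\cS$, with $\bs(i)\bz(i)\ge0$ on $\cS$ and
\[
\B\bz=\B\x^\star,\qquad\lambda\|\bz\|_1=\lambda\|\x^\star\|_1-\Delta(\cV).
\]
Write $\bu^\star=\bp+\bq^\star$ with $\bp=\Pj\bu^\star$. Take any $\bq\in\cV^\perp$ with $\|\bq\|_2^2=\|\bq^\star\|_2^2+\Delta(\cV)$, and set $\bv=\bp+\bq$ and $\bg=\A^\top\bu^\star$.

Condition \eqref{eq:g} holds because $\A\cX\subseteq\cV$. We also have $\B\bz=\y-\bp=\Pj(\y-\bv)$ and
\[
\ip{\y-\bv}{\bv}=\ip{\y-\bu^\star}{\bu^\star}-\Delta(\cV)=\lambda\|\bz\|_1=\ip{\bg}{\bz}.
\]
Lemma~\ref{lem:interp} thus applies, with $\bt=\A^\top\bq^\star$. For every $\bh$,
\begin{align*}
\|\A'\bh\|_2^2&=\|\B\bh\|_2^2+\ip{\bq^\star}{(\A-\B)\bh}^2/\|\bq\|_2^2\\
&\le\|\B\bh\|_2^2+\|(\A-\B)\bh\|_2^2=\|\A\bh\|_2^2 .
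\end{align*}
Hence $\bp+\bq\in\cR$, and likewise $\bp-\bq\in\cR$. This gives $\Rad(\cR)^2\ge\|\bq\|_2^2\ge\Delta(\cV)$. Since the core is a safe rule, the left inequality of \eqref{eq:upper} follows.

\emph{Proof of \eqref{eq:dome}.}
Let $\x\in\R^n$ and $\bu\in\cU$ be arbitrary, and let $\be$ be a unit vector orthogonal to $\A\x$. The line $\bu^\star+\R\be$ lies in the half-space of the dome, and
\[
\psi(\bu^\star+t\be,\bu)=t^2-t\ip{\be}{\y+\bu-2\bu^\star}-\eta(\x^\star,\bu).
\]
The roots of this polynomial are at least $2\sqrt{\eta(\x^\star,\bu)}$ apart, so
\begin{equation}\label{eq:chord}
\Rad(\cD(\x,\bu))^2\ge\eta(\x^\star,\bu).
\end{equation}
For $\bu\in\spn(\br)$, this gives the first inequality of \eqref{eq:dome}.

From now on, $\x$ is as in the theorem and implicit constants depend only on $(\A,\y,\lambda)$. Note that $\B_\cS\neq\zero$, since $\ip{\y}{\A\x^\star}=\|\A\x^\star\|_2^2+\lambda\|\x^\star\|_1>0$. Also, $\sigma$ is at most the spectral norm of $\A$, so $\varepsilon$ is small when $c$ is. We have
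\[
\A_\cS^\top\br=\lambda\bs-\Gm(\x_\cS-\x^\star_\cS),
\]
hence $\bs(i)\ip{\ba_i}{\br}=\lambda+O(\varepsilon)>0$ on $\cS$. Therefore $\Delta(\spn(\br))$ is attained at $\tau\br$, with
\[
\tau=\lambda\big/\max_{i\in\cS}\bs(i)\ip{\ba_i}{\br}=1+O(\varepsilon).
\]
The numbers $\delta_i(\tau\br)\ge0$ are the absolute values of the entries of
\[
\lambda\bs-\tau\A_\cS^\top\br=\tau\Gm\Big(\x_\cS-\x^\star_\cS+\tfrac{(1-\tau)\lambda}{\tau}\Gm^{-1}\bs\Big).
\]
The norm of this vector is $O(\varepsilon)$, and it is at least a positive constant times $\dist(\x_\cS-\x^\star_\cS,\cL)$. Summing with the positive weights $|\x^\star(i)|$ gives the second inequality of \eqref{eq:dome}, as well as $\Delta(\spn(\br))=O(\varepsilon)$.

\emph{Proof of \eqref{eq:upper}.}
Let $\bar\bu$ attain $\Delta(\cV)$. Since $\br\in\cV$, we have $\Delta(\cV)\le\Delta(\spn(\br))=O(\varepsilon)$. So $0\le\delta_i(\bar\bu)=O(\varepsilon)$ on $\cS$, and $\|\B_\cS^\top(\bar\bu-\br)\|_2=O(\varepsilon)$.

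Replace $\bar\bu-\br$ by its projection onto the range of $\B_\cS$. This keeps $\bar\bu$ in $\cV$, changes no $\delta_i(\bar\bu)$, and ensures $\|\bar\bu-\br\|_2=O(\varepsilon/\sigma)$. Hence also $\|\bar\bu-\bu^\star\|_2=O(\varepsilon/\sigma)$.

By nondegeneracy, the only constraints of $\cU$ that are active at $\bu^\star$ are $\delta_i\ge0$ for $i\in\cS$, and $\bar\bu$ satisfies them. For $c$ small enough, we thus have $\bar\bu\in\cU_\cV$ and $\sign\x_\cS=\bs$. Consequently
\[
\eta(\x,\bar\bu)=\sum_{i\in\cS}|\x(i)|\,\delta_i(\bar\bu)=\Delta(\cV)+O(\varepsilon^2).
\]
Finally, $\cK\subseteq\cD(\x,\bar\bu)$ and \eqref{eq:ryu} give
\begin{align*}
\Rad(\cK)^2&\le\eta(\x,\bar\bu)+\tfrac14\|\bar\bu-\br\|_2^2\\
&=\Delta(\cV)+O(\varepsilon^2/\sigma^2).
\end{align*}

\end{document}
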